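# Single-Step Policy Optimization is Provably Harder than Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian-smoothed Zeroth-Order Optimization (ZOO) and single-step Policy Optimization (PO) share an objective and a gradient estimator. They differ in who picks the query: ZOO chooses a point, whereas PO chooses a policy and then sees the action drawn from it. We show that this difference is costly even for well-conditioned quadratics in $\mathbb R^d$ with exact values and unlimited query reuse. At an accuracy that ZOO reaches with $\tilde O(d)$ queries, PO needs $\Theta(d^2)$. We also determine the minimax error of PO over a polynomial range of budgets $n\ge d$. For policies $\mathcal N(\theta,\mu^2I)$ with $\|\theta\|\le\lambda\mu\sqrt d$ and $\lambda\ne1$, it is $\Theta(\mu^2d\,(d/n)^{\gamma(\lambda)})$ for an explicit exponent $\gamma$. If $\lambda<1$, then $\gamma=1$ and the averaged baseline is optimal. If $\lambda>1$, then $\gamma$ increases continuously from $1$ to $\infty$, and the rate is attained by a new *cascade baseline*.

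## 1. Introduction

Qiu et al. (2025) identify Gaussian-smoothed ZOO with single-step PO. The smoothed objective is the expected cost of a Gaussian policy, and the finite-difference estimator is REINFORCE (Williams, 1992) with baseline $f(\theta)$. One entry in this dictionary is not available to a policy optimizer: the value $f(\theta)$ belongs to an action that the policy almost surely never takes. Their algorithm ZoAR replaces it by an average of sampled values, and so uses only actions drawn from its policies. This suggests a question about the two oracles themselves. *Can a learner that only sees actions drawn from its policies compete with one that chooses its queries?* Related work is discussed in Appx. A.

Our **first** contribution is a negative answer (Thm. 3.1). At quasi-polynomially small error, PO needs a constant fraction of the queries required to learn every coefficient of the objective. ZOO needs a nearly linear number. The gap persists when the exploration noise is polynomially small in $d$.

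Our **second** contribution is the exact minimax rate of PO at moderate accuracy (Thm. 3.2). It has a phase transition when the radius of the parameter set equals the typical length $\mu\sqrt d$ of a perturbation. Below this radius, no baseline or form of query reuse improves the order of the error achieved by the averaged baseline. Above it, the optimal exponent varies continuously with the radius.

Our **third** contribution is an algorithm attaining this exponent (Sec. 4). After seeing a perturbation, it plays policies that cancel the curvature picked up by that perturbation. Those policies add perturbations of their own, which it cancels in turn. A sharp matrix inequality (Thm. B.2) shows that no scheme cancels faster.

## 2. Preliminaries

**Problem Setup.** Fix $\mu,R>0$, and put
$$\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le R\},\qquad \lambda=\frac{R}{\mu\sqrt d},\qquad \Lambda=1+\lambda^2 .$$
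Let $\mathcal Q$ be the class of functions
$$f(x)=f^*+\tfrac12(x-\theta^*)^\top H(x-\theta^*),\qquad \tfrac12I\preceq H\preceq\tfrac32I,\quad \theta^*\in\Theta .$$
The policy $\pi_\theta=\mathcal N(\theta,\mu^2I)$ has expected cost $F_\mu(\theta)=f(\theta)+\frac{\mu^2}2\operatorname{tr}H$. Minimizing $f$ and minimizing $F_\mu$ are therefore the same problem. For either oracle below, the minimax error is
$$\mathcal E(n)=\inf\ \sup_{f\in\mathcal Q}\ \mathbb E[f(\hat\theta)-f^*],$$
where the infimum is over randomized adaptive algorithms that make $n$ queries and output $\hat\theta$.

**Zeroth-Order Optimization.** A ZOO query chooses $\theta_t\in\Theta$ and returns $f(\theta_t)$. Three queries determine $f$ on a line through the origin, so central differences give an exact gradient from $6d$ queries. A projected gradient step of size one halves the distance to $\theta^*$. Hence
$$\mathcal E_{\rm ZO}(n)\le R^2\,4^{-\lfloor n/6d\rfloor}.\tag{1}$$

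**Policy Optimization and the Averaged Baseline.** A PO query chooses $\theta_t\in\Theta$. Then $w_t\sim\mathcal N(0,\mu^2I)$ is drawn, and the learner sees the action $x_t=\theta_t+w_t$ and the exact value $f(x_t)$. All past queries may be reused in any way. ZoAR is such an algorithm as long as its iterates stay in $\Theta$. With history depth one and $K$ queries, its estimator is
$$\frac1{(K-1)\mu^2}\sum_{i=1}^K(y_i-\bar y)\,w_i,\qquad y_i=f(\theta+w_i),\quad \bar y=\frac1K\sum_iy_i.\tag{2}$$

**Notation.** Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $\lambda$. Limits are taken as $d\to\infty$, uniformly over algorithms. For $c\in\mathbb R^n$ we write
$$M(c)=\sum_tc_tx_tx_t^\top,\qquad v(c)=\sum_tc_tx_t .$$

## 3. The Query Complexity of Single-Step Policy Optimization

We first separate the two oracles (Sec. 3.1) and then compute the rate of PO (Sec. 3.2). Both results start from the identity
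$$\sum_tc_tf(x_t)=f(0)\sum_tc_t+\langle\nabla f(0),v(c)\rangle+\tfrac12\langle H,M(c)\rangle .$$
To read off a gradient without knowing $H$, the learner must make $M(c)$ small while $v(c)$ stays large. ZOO does so exactly by querying $x$ and $-x$. PO cannot reproduce an action, so its cancellation is only approximate.

### 3.1. Separation of ZOO and PO

The first result holds for every exploration level (proof in Appx. C.1).

**Theorem 3.1 (Quadratic Separation).** *There are absolute constants $C,d_0$ with the following property. Let $d\ge d_0$, $\mu,R>0$ and $D=R/\mu+2\sqrt d$. Then*
$$\mathcal E_{\rm PO}(n)\ge R^2D^{-C\log d}\qquad\text{for all } n\le d^2/2000,$$
*while $\mathcal E_{\rm PO}(n)=0$ for $n\ge(d+1)(d+2)/2$.*

**Remark.** Suppose $R/\mu$ is at most polynomial in $d$. For a large enough constant $C'$, error $R^2e^{-C'\log^2d}$ costs $\Theta(d^2)$ PO queries. By (1), it costs $O(d\log^2d)$ ZOO queries. In particular, no PO algorithm can reduce its error by a constant factor every $d^{2-\delta}$ queries, for any fixed $\delta>0$.

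### 3.2. The Exact Rate and Its Phase Transition

For $\alpha\ge1$ define
$$\Lambda_\alpha=\inf_{0<s<1}\frac{1-s^\alpha+(1-s)^\alpha}{s^\alpha(1-s)^\alpha}.\tag{3}$$
This function increases continuously from $\Lambda_1=2$ to $\infty$ (Lemma C.3). For $\lambda>1$, let $\alpha(\lambda)$ solve $\Lambda_\alpha=1+\lambda^2$. For $\lambda\le1$, let $\alpha(\lambda)=1$. Put
$$\gamma=2\alpha(\lambda)-1 .$$
This is the minimax exponent (proof in Appx. C.2).

**Theorem 3.2 (Minimax Rate).** *Fix $\lambda>0$ with $\lambda\ne1$. For $d\ge d_0(\lambda)$ and $d\le n\le d^{1+1/(10\gamma)}$,*
$$\mathcal E_{\rm PO}(n)\asymp\mu^2d\left(\frac dn\right)^{\gamma}.$$
*For $\lambda<1$, projected gradient descent with the estimator (2) and growing batches attains this rate. For $\lambda>1$, Algo. 1 attains it.*

**Remark.** Qiu et al. (2025) justify the averaged baseline by comparing it with other scalar baselines. For $\lambda<1$, Thm. 3.2 shows that it is rate-optimal among all PO algorithms. The rate $\mu^2d^2/n$ has the form known for noisy values (Shamir, 2013), although every value here is exact. For $\lambda>1$, the rate is faster than $1/n$. For example, $\Lambda_2=\min_s2/(s^2(1-s))=27/2$, so $\lambda=5/\sqrt2$ gives $\gamma=3$. Taking $s=1/2$ in (3) gives $\gamma\ge\log_2(1+\lambda^2)-1$ in general. At $\lambda=1$, the upper bound still holds, and the lower bound holds with $\gamma$ replaced by any number greater than one.

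## 4. Policy Optimization with a Cascade Baseline

In this section $\lambda>1$, and we choose units with $\mu\sqrt d=1$. Let $s$ attain the infimum in (3) for $\alpha=\alpha(\lambda)$, and set $p=s^\alpha$ and $q=(1-s)^\alpha$. Then
$$p^{1/\alpha}+q^{1/\alpha}=1,\qquad 1-p+q=\Lambda pq .$$

### 4.1. Algorithm Design

**Splitting an Eigenvalue.** Suppose we want to cancel $vv^\top$, where $v$ is a unit vector. The policy with mean $\lambda v$ returns approximately $x=\lambda v+e$, where $e$ is a new unit direction orthogonal to $v$. On the span of $v$ and $e$, the matrix $vv^\top-pq\,xx^\top$ has trace $1-\Lambda pq=p-q$ and determinant $-pq$. One query thus replaces the eigenvalue $1$ by the eigenvalues $p$ and $-q$.

**The Template.** We repeat this step in $\mathbb R^k$. Start with $\bar x_1=e_1$ and $c_1=1$, and write $\bar M_t=\sum_{i\le t}c_i\bar x_i\bar x_i^\top$. For $t=2,\dots,k$, let $a$ be an eigenvalue of $\bar M_{t-1}$ of largest modulus, with unit eigenvector $v_t\in\mathbb R^{t-1}$. Set
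$$\bar x_t=\lambda v_t+e_t,\qquad c_t=-pq\,a .$$
The template depends only on $\lambda$ and $k$.

**The Baseline.** Let $\hat g$ and $\hat h$ be current estimates of $g=\nabla f(0)$ and $h=\operatorname{tr}H/d$. A *cascade* at $\theta$ makes $k$ queries.

1. Play $\pi_\theta$ and observe $\theta+w_1$. Draw a fair sign $\varepsilon$ and put $x_1=\varepsilon w_1$.
2. For $t=2,\dots,k$, let the columns of $U_{t-1}$ be the Gram–Schmidt orthonormalization of $x_1,w_2,\dots,w_{t-1}$. Play the mean $\lambda U_{t-1}v_t$ and observe $x_t=\lambda U_{t-1}v_t+w_t$.
3. Form the baseline
$$b=\tfrac{\hat h}2\|x_1\|^2-\sum_{t=2}^kc_t\Big(f(x_t)-\langle\hat g,x_t\rangle-\tfrac{\hat h}2\|x_t\|^2\Big).$$

Given a control variate $m\in\mathbb R^d$, put $Y=f(\theta+w_1)-\langle m,w_1\rangle-b$. We run $K\ge2$ independent cascades and apply the averaged baseline across them:
$$\hat\nabla(\theta;m)=m+\frac d{K-1}\sum_{i=1}^K\big(Y^{(i)}-\bar Y\big)\,w_1^{(i)}.\tag{4}$$
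With $k=1$, $\hat h=0$ and $m=0$, this is (2).

> **Algorithm 1. PO with a Cascade Baseline**
>
> **Input:** budget $n$ and batch size $K=\lceil C_\lambda d\rceil$, with $C_\lambda$ sufficiently large.
>
> **Initialize:** $\vartheta_0=\hat g_0=0$. Play the means $0$ and $\lambda e$, with $e$ uniform on the unit sphere. From the values $y,y'$ obtained, set $\hat h=2(y'-y)/\lambda^2$.
>
> **For** $j=1,2,\dots$, while the budget allows, use (4) with $k_j=\lceil(3/2)^{j/\gamma}\rceil$ and $\hat g=\hat g_{j-1}$ to compute
> $$\hat g_j=\hat\nabla(0;\hat g_{j-1}),\qquad \vartheta_j=\operatorname{Proj}_\Theta\big(\vartheta_{j-1}-\hat\nabla(\vartheta_{j-1};0)\big).$$
>
> **Output:** the last iterate.

**Advantages.** *(a)* The baseline depends on the action, but the random sign keeps (4) unbiased for general objectives. *(b)* Spending $k$ queries on a cascade divides the variance due to curvature by order $k^\gamma$, whereas averaging divides it by $k$. Both statements are made precise in Appx. B.

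## 5. Conclusion

The correspondence between ZOO and single-step PO does not extend to query complexity. When actions are drawn by the policy, unknown curvature acts as noise. The learner can remove this noise faster than by averaging only if its policies can move farther than they explore, and reaching high accuracy costs order $d^2$ queries.

## A. Related Work

**Baselines and Sampling.** Our model comes from Qiu et al. (2025). Estimator (2) is also the leave-one-out estimator of Kool et al. (2019). Mirrored sampling (Sehnke et al., 2010; Salimans et al., 2017) cancels curvature exactly, but requires choosing the second action. The cascade is a substitute that uses only PO queries. Dailey et al. (2026) compute the effect of curvature on an evolution-strategy update for quadratic objectives. These works analyze particular estimators, while our lower bounds cover all algorithms.

**Query Lower Bounds.** Jamieson et al. (2012) and Shamir (2013) prove lower bounds for noisy values. The closest result is Shamir's rate $\Theta(d^2/n)$ for quadratics. His hard instances have a known Hessian and are solved by $d$ exact PO queries. He also observes that distant queries suppress noise on quadratics, which is why $R$ must enter our bounds. For exact values, Dorn et al. (2026) condition a random quadratic on the transcript, as we do in Lemma C.1. Their queries are freely chosen, and by (1) no bound for that oracle can exceed $O(d\log(R^2/\epsilon))$ on $\mathcal Q$. Singh (2022) studies indirect control of covariates in nonparametric estimation. We know of no earlier minimax analysis of the PO oracle considered here.

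**Techniques.** In the Gram–Schmidt basis, $M(c)$ is a triangular factorization. Thm. B.2 can therefore be read as a bound on pivot growth in symmetric Gaussian elimination when each vector of multipliers has bounded Euclidean norm. Determinant arguments for growth go back to Wilkinson (1961) and Foster (1997). Shah and Urschel (2026) obtain large growth by recursively embedding a matrix in a larger one with smaller entries, and our template has the same shape. Those results concern entrywise pivoting conditions and do not give (3). The eigenvalues of the template follow Kakutani's (1976) splitting procedure.

Bhaskara et al. (2014) study tensor products of perturbed vectors with centers fixed in advance. Lemma C.2 uses the decoupling and distance-to-span methods of that literature, but Thm. 3.1 must also handle adaptive centers. Thm. B.3 uses the principle, familiar from Raz (1998), that conditioning on an event that is not too rare barely changes most of a long sequence of independent variables.

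## B. Theoretical Analysis

This section states the three ingredients of Thm. 3.2. Throughout, $\mu\sqrt d=1$.

**Theorem B.1 (Bias and Variance).** *Fix $\theta,m,\hat g,\hat h$ and $k\le d/2$. For every measurable $f$ of polynomial growth, $\mathbb E\hat\nabla(\theta;m)=\nabla F_\mu(\theta)$. For $f\in\mathcal Q$,*
$$\mathbb E\|\hat\nabla(\theta;m)-\nabla f(\theta)\|^2\lesssim\frac dK\Big(\|\nabla f(\theta)-m\|^2+\|g-\hat g\|^2+k^{-\gamma}+\frac kd+k(h-\hat h)^2\Big).$$
*For $k=1$, this holds for every $\lambda>0$ and without the term $\|g-\hat g\|^2$.*

**Remark.** The proof is in Appx. C.3. The term $k^{-\gamma}$ is the curvature that the cascade fails to cancel.

The *height* $\beta_t$ of $x_t$ in a sequence of vectors is its distance from the span of $x_1,\dots,x_{t-1}$.

**Theorem B.2 (Limit of Cancellation).** *Let $x_1,\dots,x_n$ be nonzero vectors in a real Hilbert space with $\|x_t\|^2\le\Lambda'\beta_t^2$ for all $t$. Suppose that either $\alpha>1$ and $\Lambda'\le\Lambda_\alpha$, or $\alpha=1$ and $\Lambda'<2$. Then, for every $c\in\mathbb R^n$,*
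$$\operatorname{tr}|M(c)|^{1/\alpha}\ge\kappa\sum_t\min\{1,|c_t|\beta_t^2\}.$$
*In the first case, $\kappa>0$ can be chosen uniformly for $\alpha$ in a compact subset of $(1,\infty)$. In the second, $\kappa=2-\Lambda'$.*

**Remark.** The proof is in Appx. C.4. For $\alpha>1$ the power $1/\alpha$ is sharp, since the template has $c_1=1$ and $\operatorname{tr}|\bar M_k|^r\to0$ for every $r>1/\alpha$.

When $n>d$, the actions are linearly dependent and Thm. B.2 does not apply directly. We therefore replace them by vectors in a larger space. Call $x_t=\theta_t+w_t$ an *adapted sequence* if the $w_t$ are independent $\mathcal N(0,\mu^2I)$ vectors and each $\theta_t\in\Theta$ is a function of $w_1,\dots,w_{t-1}$. The actions of a PO algorithm are adapted once the objective and the algorithm's own randomness are fixed.

**Theorem B.3 (Lifting).** *Fix $\lambda$, let $n\le d^{11/10}$, and put $\epsilon=1/\log d$. With probability $1-o(1)$, an adapted sequence has $\|x_t\|^2\le\Lambda+\epsilon$ for all $t$, and there exist:*

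- *a set $S\subseteq[n]$ and vectors $(\tilde x_t)_{t\in S}$ in a Hilbert space, with $\|\tilde x_t\|^2\le\Lambda+\epsilon$ and heights at least $1-2\epsilon$;*
- *a subspace $\mathcal V\subseteq\mathbb R^S$, of codimension $o(d)$ in $\mathbb R^n$, on which $\tilde M(c)=\sum_tc_t\tilde x_t\tilde x_t^\top$ satisfies*
$$\|\tilde M(c)\|_F^2\le\|M(c)\|_F^2+d^{-1/8}\|c\|^2 .$$

**Remark.** The proof is in Appx. C.5. Losing $o(d)$ dimensions is harmless, because the learner must estimate $d$ coordinates of the gradient.

## C. Proofs

### C.1. Proof of Thm. 3.1

We first reduce lower bounds to a property of the actions (Lemma C.1), and then prove a small-ball estimate (Lemma C.2). All constants in this subsection are absolute.

Call $x_1,\dots,x_n$ *$\sigma$-opaque* if there is no subspace of $\mathbb R^n$ of dimension at least $d/2$ whose nonzero elements all satisfy $\|M(c)\|_F<\sigma\|v(c)\|$.

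**Lemma C.1.** *Let $d$ be large and $0<\sigma\le R$. If every adapted sequence of length $n$ is $\sigma$-opaque with probability at least $1/2$, then $\mathcal E_{\rm PO}(n)\gtrsim\sigma^2$.*

*Proof.* Let $W$ be a standard Gaussian symmetric matrix for the Frobenius inner product, and let $z\sim\mathcal N(0,I_d)$ be independent of it. With $\delta=1/128$, take
$$f(x)=\tfrac12\|x\|^2+\frac\delta{\sqrt d}\big(\langle W,xx^\top\rangle+\sigma\langle z,x\rangle\big).$$
Given the past transcript, $x_t$ is independent of $(W,z)$, and its value reveals one linear functional of $(W,z)$. By induction, the posterior is Gaussian. The posterior covariance $\Sigma$ of $z$ satisfies
$$u^\top\Sigma u=\min_c\big\{\|M(c)\|_F^2+\|u-\sigma v(c)\|^2\big\}.$$
Choose the minimizer $c(u)$ linearly in $u$. If $u^\top\Sigma u<\|u\|^2/4$, then $\|M(c(u))\|_F<\|u\|/2<\sigma\|v(c(u))\|$, and in particular $c(u)\neq0$. For an opaque sequence, $\Sigma$ therefore has more than $d/2$ eigenvalues that are at least $1/4$.

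By Anderson (1955), a Gaussian measure of a ball is largest when the ball is centered at the mean. Given an opaque transcript, any estimate $\hat z$ thus satisfies
$$\Pr\big(\|z-\hat z\|^2<d/16\big)\le\Pr\big(\chi^2_{\lceil d/2\rceil}\le d/4\big)=o(1).$$
Since $g=\nabla f(0)=\delta\sigma z/\sqrt d$, we get $\|\hat\theta+g\|\ge\delta\sigma/4$ with probability at least $1/2-o(1)$.

With probability $1-o(1)$, both $\|W\|_{\rm op}$ and $\|z\|$ are at most $2\sqrt d$. Then $\|H-I\|_{\rm op}\le4\delta$ and $\|g\|\le2\delta\sigma$. It follows that $f\in\mathcal Q$ and
$$\|\theta^*+g\|=\|(I-H^{-1})g\|\le16\delta^2\sigma=\delta\sigma/8 .$$
With probability at least $1/3$, therefore, $f\in\mathcal Q$ and $f(\hat\theta)-f^*\ge\frac14(\delta\sigma/8)^2$. ∎

Put $d'=\lfloor d/2\rfloor$. For a matrix $A$ with rows $a_1,\dots,a_s$, let $\ell=\lceil s/d'\rceil$ and $T(A)=\sum_ta_t\otimes x_t\otimes x_t$. Tensors carry the Euclidean norm. Call $A$ *$\rho$-spread* if every submatrix formed by at least $s/2$ rows has $\ell$-th singular value at least $\rho$.

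**Lemma C.2.** *Let $A$ be $\rho$-spread, let the $x_t$ be independent $\mathcal N(0,I_d)$ vectors, and let $0<\eta<1$. Then*
$$\Pr\big(\|T(A)\|\le\eta^2\rho/s^2\big)\le4^s\eta^{sd/24}.$$

*Proof.* Write $x_t=(x_t',x_t'')$ with $x_t'\in\mathbb R^{d'}$, and put $\psi_t=a_t\otimes x_t'$. We select $\lceil s/2\rceil$ indices one at a time, revealing $x_t'$ only after $t$ is selected. Before a selection, let $V$ be the span of the selected $\psi_t$, so that $\dim V<s/2$. Let $B_ty$ be the component of $a_t\otimes y$ orthogonal to $V$.

We claim that some unselected $B_t$ has at least $d'/2$ singular values that are at least $\rho/s^2$. Project the unselected rows onto their top $\ell$ right singular vectors, and choose $\ell$ rows with maximal absolute determinant. By Cramer's rule, every projected row is a combination of these with coefficients in $[-1,1]$. The chosen rows therefore have least singular value at least $\rho/\sqrt{s\ell}\ge\rho/s$.

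If the claim fails, each chosen $B_i$ has norm less than $\rho/s^2$ on a subspace of dimension greater than $d'/2$. Since $\ell d'/2>\dim V$, there are $y_i$ in these subspaces with $\sum\|y_i\|^2=1$ and $\sum a_i\otimes y_i\perp V$. Then
$$\rho/s\le\Big\|\sum a_i\otimes y_i\Big\|=\Big\|\sum B_iy_i\Big\|<\sqrt\ell\,\rho/s^2,$$
which is impossible. This proves the claim.

Select an index given by the claim, and call it *successful* if $\operatorname{dist}(\psi_t,V)\ge\eta\rho/s^2$. The conditional probability of failure is at most $\eta^{d'/2}$. Except with probability $2^s\eta^{sd'/8}$, there are thus at least $s/4$ successes.

Now condition on all $x_t'$, and on $x_t''$ for all indices other than the successful ones. The event in the lemma forces $\|\sum_tx''_{tj}\psi_t\|\le\eta^2\rho/s^2$ for every coordinate $j$. Take inner products with the Gram–Schmidt vectors of the successful $\psi_t$, in reverse order of selection. Each such $x''_{tj}$ is in turn confined to an interval of length at most $2\eta$. This has probability at most $\eta^{sd'/4}$. Adding the two bounds and using $d'\ge d/3$ completes the proof. ∎

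*Proof of Thm. 3.1.* The zero set of a nonzero quadratic polynomial is null. Almost surely, each query therefore lowers the dimension of the space of quadratics vanishing at all actions, until that dimension is zero. This proves the last assertion.

For the lower bound, take $n=\lfloor d^2/2000\rfloor$ and rescale so that $R+2\mu\sqrt d=1$. Then $\mu=1/D$, and all $\|x_t\|\le1$ with probability $1-o(1)$. We will show that a space of approximate relations among the $x_tx_t^\top$ contains, after a small perturbation, a large subspace supported on half as many indices.

*Parameters.* Let $L=\lfloor\log_2n\rfloor+1$ and $s_j=\lfloor n/2^j\rfloor$, so that $s_L=0$. Set $J_L=1$ and $J_j=J_{j+1}+\lceil s_j/d'\rceil-1$ for $0\le j<L$. Then $J_j\le1+2^{1-j}n/d'$, so for large $d$,
$$\sum_{j<L}J_j\le L+4n/d'\le d/96 .$$
Define
$$\epsilon_0=D^{-704L},\quad \eta_j=\big(D^{-7}\epsilon_0^{J_j/d}\big)^{24},\quad \rho_j=2n^3\epsilon_j/\eta_j^2,\quad \epsilon_{j+1}=6n\rho_j .$$
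Since $12n^4\le D^{16}$, we have $\epsilon_{j+1}/\epsilon_j\le D^{352}\epsilon_0^{-48J_j/d}$. Hence $\epsilon_L\le D^{352L}\epsilon_0^{1/2}=1$, and every $\rho_j\le1/6$.

*A union bound.* Fix $j<L$. Consider all sets $S\subseteq[n]$ of size $s_j$, and all $\rho_j$-spread matrices $\hat A\in[-1,1]^{S\times J_j}$ with entries in $(\epsilon_0/n^2)\mathbb Z$. Each action has conditional density at most $(D/\sqrt{2\pi})^d$. On the product of unit balls, the density of $(x_t)_{t\in S}$ is therefore at most $(2D)^{ds_j}$ times the standard Gaussian density. By Lemma C.2, the probability that all $\|x_t\|\le1$ and some such $\hat A$ has $\|T(\hat A)\|\le2n\epsilon_j$ is at most
$$\Big[4n\,(3n^2/\epsilon_0)^{J_j}(2D)^d\,\eta_j^{d/24}\Big]^{s_j}\le D^{-ds_j}.$$
Here we used $3n^2\le D^8$, $J_j\le d/2$ and $4n2^d\le D^d$. The sum over $j$ is $o(1)$. From now on, assume that all $\|x_t\|\le1$ and that none of these events occurs.

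*Halving the support.* Let $\mathsf P_j$ be the statement that $\|M(c)\|_F\le\epsilon_j\|c\|$ on some $J_j$-dimensional subspace of $\mathbb R^S$ with $|S|=s_j$. We show that $\mathsf P_j$ implies $\mathsf P_{j+1}$.

Let the columns of $A$ be an orthonormal basis of this subspace. Round its entries toward zero to the grid, obtaining $\hat A$. Then $\|A-\hat A\|_{\rm op}\le\epsilon_0$ and
$$\|T(\hat A)\|\le\sqrt{J_j}\,\epsilon_j+\epsilon_0\le2n\epsilon_j .$$
So $\hat A$ is not $\rho_j$-spread. There are thus a set $S'\subseteq S$ of at least $s_j/2$ indices and a $J_{j+1}$-dimensional subspace of the range of $A$ on which $\|c_{S'}\|\le2\rho_j\|c\|$. Let $c'$ be $c$ with its coordinates in $S'$ set to zero. Then $\|c'\|\ge\|c\|/2$ and
$$\|M(c')\|_F\le(\epsilon_j+2\sqrt n\rho_j)\|c\|\le\epsilon_{j+1}\|c'\| .$$
Since $|S\setminus S'|\le s_{j+1}$, this gives $\mathsf P_{j+1}$.

The statement $\mathsf P_L$ is false, and hence so is $\mathsf P_0$. As $J_0\le d/2$ and $\|v(c)\|\le d\|c\|$, the actions are $\sigma$-opaque for $\sigma=\epsilon_0R/d$. Lemma C.1 gives $\mathcal E_{\rm PO}(n)\gtrsim R^2\epsilon_0^2/d^2$, which proves the theorem. ∎

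### C.2. Proof of Thm. 3.2

**Lemma C.3.** *The function $\Lambda_\alpha$ is continuous on $[1,\infty)$, with $\Lambda_1=2$ and $\Lambda_{\alpha+\delta}\ge2^\delta\Lambda_\alpha$ for $\delta\ge0$. For $\alpha>1$, the infimum in (3) is attained.*

*Proof.* The fraction in (3) is $A+B$, where
$$A=\frac{1-s^\alpha}{(s(1-s))^\alpha}\ \ge\ B=s^{-\alpha}.$$
Raising $\alpha$ by $\delta$ makes it at least $4^\delta A+B\ge2^\delta(A+B)$. At $\alpha=1$ it equals $2/s$. An increasing infimum of continuous functions is right-continuous, which gives continuity at $1$. For $\alpha\ge\alpha_0>1$, the fraction tends to infinity at both endpoints, uniformly in $\alpha$. This gives attainment and continuity elsewhere. ∎

We now normalize $\mu\sqrt d=1$.

*Upper bound.* Let $\lambda>1$. Each action used for $\hat h$ has a rotation-invariant law, and
$$f(x)=f(0)+\langle g,x\rangle+\tfrac h2\|x\|^2+\tfrac12x^\top(H-hI)x .$$
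Each nonconstant term has variance $O(1/d)$, and the second and fourth have mean zero. The two means of $\|x\|^2$ differ by $\lambda^2$. Hence $\mathbb E(h-\hat h)^2\lesssim1/d$.

Put $E_j=\mathbb E\|\vartheta_j-\theta^*\|^2+\mathbb E\|\hat g_j-g\|^2$, so that $E_0\lesssim1$. Every affordable stage has $k_j\le n/d$, and thus $k_j/d\le k_j^{-\gamma}$. Thm. B.1 and $\|I-H\|_{\rm op}\le1/2$ give
$$E_j\le\tfrac14E_{j-1}+\frac{Cd}K\big(E_{j-1}+k_j^{-\gamma}\big).$$
For $K\ge4Cd$, this yields $E_j\lesssim(2/3)^j$. The first $j$ stages cost $O(d(3/2)^{j/\gamma})$ queries. The last affordable iterate, possibly $\vartheta_0$, therefore has error $O((d/n)^\gamma)$.

For $\lambda\le1$, use (2) with $K_j=\lceil4Cd(3/2)^j\rceil$ queries at stage $j$, and omit $\hat g$. The same recursion with $k_j=1$ gives error $O(d/n)$.

*Lower bound.* Put $\sigma^2=\kappa_1(d/n)^\gamma$, with $\kappa_1\le\lambda^2$ to be chosen. For large $d$ we have $\sigma^2\ge d^{-1/8}$. By Lemma C.1, it suffices to prove opacity on the event of Thm. B.3.

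Suppose that opacity fails. Intersecting the offending subspace with $\mathcal V$ gives a subspace of dimension $J\ge d/4$ on which
$$\|\tilde M(c)\|_F^2\le\sigma^2\big(\|v(c)\|^2+\|c\|^2\big)=\sigma^2\Big\|\sum_tc_ty_t\Big\|^2,\tag{5}$$
where $y_t=(x_t,e_t)\in\mathbb R^{d+n}$ has norm at most $B=\sqrt{\Lambda+2}$. Parametrize this subspace by $c_t=\langle a_t,z\rangle$, $z\in\mathbb R^J$, so that $\sum_ty_ta_t^\top$ is an isometry.

Let $\ell$ be the number of indices with $B\|a_t\|\ge1$. After their terms are removed, the sum is still an isometry on a subspace of dimension at least $J-\ell$. Its nuclear norm is therefore at least $J-\ell$. The triangle inequality gives
$$\sum_t\min\{1,B\|a_t\|\}\ge J.\tag{6}$$

The lifted vectors satisfy the hypothesis of Thm. B.2 with $\Lambda'=(\Lambda+\epsilon)/(1-2\epsilon)^2$ and an exponent $\alpha'$. If $\lambda<1$, we may take $\alpha'=1$. If $\lambda>1$, Lemma C.3 lets us take $\alpha'=\alpha(\lambda)+O(1/\log d)$. In both cases the constant of Thm. B.2 stays bounded away from zero.

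Put $r=1/\alpha'$ and draw $z\sim\mathcal N(0,I_J)$. Apply, in order, (6), Thm. B.2, Hölder's inequality with $\operatorname{rank}\tilde M(c)\le n$, and (5):
$$J\lesssim\mathbb E\sum_t\min\{1,|c_t|\}\lesssim\mathbb E\operatorname{tr}|\tilde M(c)|^r\le n^{1-r/2}\,\mathbb E\|\tilde M(c)\|_F^r\le n^{1-r/2}(\sigma^2J)^{r/2}.$$
Thus $\sigma^2\gtrsim(J/n)^{2\alpha'-1}\gtrsim(d/n)^\gamma$, with constants independent of $\kappa_1$. This is a contradiction for small $\kappa_1$. At $\lambda=1$, the same argument works with any fixed $\alpha'>1$ and with $2\alpha'-1$ in place of $\gamma$. ∎

### C.3. Proof of Thm. B.1

*Mean.* The baseline $b$ is a function of $(x_1,w_2,\dots,w_k)$, and the sign $\varepsilon$ is independent of this tuple. Since $w_1=\varepsilon x_1$, we have $\mathbb E[bw_1]=0$. A sample covariance is unbiased, so
$$\mathbb E\hat\nabla=m+d\,\mathbb E[Yw_1]=d\,\mathbb E[f(\theta+w_1)w_1]=\nabla F_\mu(\theta).$$

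*The template.* Step $t$ replaces an eigenvalue $a$ by $pa$ and $-qa$. The $t$ numbers $|a|^{1/\alpha}$ attached to the nonzero eigenvalues of $\bar M_t$ therefore sum to one, and each step splits the largest in the proportions $s$ and $1-s$. The maximum never increases. Every one of these numbers is thus at least $\min\{s,1-s\}$ times the current maximum, so that maximum is $O(1/t)$. Since $\alpha>1$,
$$\|\bar M_k\|_F^2\lesssim k^{1-2\alpha}=k^{-\gamma},\qquad\sum_t|c_t|\lesssim1 .$$
For $k=1$ these bounds are immediate for every $\lambda$.

*The realized cascade.* Write the QR factorization $[x_1,w_2,\dots,w_k]=U\Gamma$. By the Bartlett decomposition, $U$ is a uniform orthonormal frame independent of $\Gamma$. The entries of $\Gamma$ above the diagonal are $\mathcal N(0,1/d)$, and $d\,\Gamma_{tt}^2\sim\chi^2_{d-t+1}$. We have $x_t=U\xi_t$ with $\xi_t=\bar x_t+(\Gamma-I)e_t$, and $\xi_t-\bar x_t$ has $L^8$ norm $O(\sqrt{k/d})$. Consequently, with $\|\cdot\|_*$ the nuclear norm,
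$$\Delta=\sum_t|c_t|\,\|\xi_t\xi_t^\top-\bar x_t\bar x_t^\top\|_*$$
has $L^4$ norm $O(\sqrt{k/d})$. The matrix $M=\sum_{t\le k}c_tx_tx_t^\top$ satisfies $\|M\|_F\le\|\bar M_k\|_F+\Delta$ and $|\operatorname{tr}M-\operatorname{tr}\bar M_k|\le\Delta$.

*Variance.* Expanding $f$ gives, for a deterministic $y_0$,
$$Y-y_0=\langle\nabla f(\theta)-m,w_1\rangle+\Big\langle g-\hat g,\sum_{t\ge2}c_tx_t\Big\rangle+\tfrac12\langle H-hI,M\rangle+\tfrac12(h-\hat h)(\operatorname{tr}M-\operatorname{tr}\bar M_k).$$
Given $\Gamma$, the random vectors and the matrix $M$ are uniformly rotated. Conjugation acts irreducibly on traceless symmetric matrices, so
$$\mathbb E\big[\langle H-hI,M\rangle^2\mid\Gamma\big]\le\frac{2\|H-hI\|_F^2\|M\|_F^2}{(d-1)(d+2)}\lesssim\frac{\|M\|_F^2}d .$$
Each of the two vector inner products has conditional second moment equal to the product of the squared norms divided by $d$. Since $\|w_1\|=\Gamma_{11}$, Cauchy–Schwarz gives
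$$\mathbb E\big[(Y-y_0)^2(1+\|w_1\|^2)\big]\lesssim\frac1d\Big(\|\nabla f(\theta)-m\|^2+\|g-\hat g\|^2+k^{-\gamma}+\frac kd+k(h-\hat h)^2\Big).$$

Finally, $\hat\nabla-m$ is a U-statistic with kernel $\frac d2(Y-Y')(w_1-w_1')$. Its variance is at most $2/K$ times the second moment of the kernel (Hoeffding, 1948). That moment is at most $2d^2$ times the left side of the last display. ∎

### C.4. Proof of Thm. B.2

Deleting terms with $c_t=0$ can only increase the remaining heights, so assume there are none. Let $M_t$ be the $t$-th partial sum, acting on the span of $x_1,\dots,x_t$. In the Gram–Schmidt basis, $x_t=(u,\beta_t)$ and $\det M_t=\prod_{i\le t}c_i\beta_i^2\ne0$.

If $\Lambda'<2$, we use the fact that deleting off-diagonal blocks does not increase the nuclear norm:
$$\|M_t\|_*\ge\|M_{t-1}+c_tuu^\top\|_*+|c_t|\beta_t^2\ge\|M_{t-1}\|_*+(2-\Lambda')|c_t|\beta_t^2 .$$
Summing over $t$ proves this case.

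Now let $\alpha>1$ and $r=1/\alpha$. The constants below depend only on $\alpha$ and are locally uniform.

*Step 1: a potential.* Put $\nu=\min\{r,1-r\}$ and
$$\phi(y)=y^r\,\Omega(y),\qquad\Omega(y)=1+\frac{\kappa_0}{1+y^\nu},\qquad\psi(y)=y\phi'(y).$$
The first three derivatives of $1/(1+y^\nu)$ with respect to $\log y$ are bounded. Hence
$$\psi=y^r(r+O(\kappa_0)),\quad y\psi'=y^r(r^2+O(\kappa_0)),\quad y^2\psi''=y^r(r^2(r-1)+O(\kappa_0)).$$
Fix $\kappa_0\in(0,1]$ so small that $\psi$ is increasing and concave, with $\psi\ge ry^r/2$. Since $\phi\le2y^r$, it suffices to prove
$$G:=\operatorname{tr}\phi(|M_t|)-\operatorname{tr}\phi(|M_{t-1}|)\gtrsim\min\{1,|c_t|\beta_t^2\}.\tag{7}$$

*Step 2: reduction to one split.* By symmetry, assume $c_t<0$. The eigenvalues $\omega_i$ of $M_{t-1}\oplus0$ and $\omega_i'$ of $M_t$ interlace:
$$\omega_1\ge\omega_1'\ge\omega_2\ge\dots\ge\omega_t\ge\omega_t' .$$
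Exactly one $\omega_j$ is zero, and no $\omega_i'$ is. Define two unions of disjoint intervals in $(0,\infty)$:
$$E_+=\bigcup_{i<j}(\omega_i',\omega_i),\qquad E_-=\bigcup_{i\ge j}(-\omega_i,-\omega_i').$$
Then
$$G=\int_{E_-}\psi\,\frac{dy}y-\int_{E_+}\psi\,\frac{dy}y,\qquad|E_+|+|E_-|=|c_t|\,\|x_t\|^2,$$
where the second identity compares traces.

For the rest of this proof, put $q=|\omega_j'|\prod_{i>j}\omega_i'/\omega_i$. The set $E_-$ contains $(0,|\omega_j'|)$, and its remaining part has the same $dy/y$ measure as $(|\omega_j'|,q)$. Moving this part to the left can only decrease the integral of an increasing function. Therefore
$$|E_-|\ge q,\qquad\int_{E_-}\psi\,\frac{dy}y\ge\phi(q).$$

Next put $\rho=\prod_{i<j}\omega_i/\omega_i'$. If $\rho>1$, set $p=|E_+|/(\rho-1)$ and $a=\rho p$. The sets $(p,a)$ and $E_+$ have the same measure for both $dy$ and $dy/y$, so affine functions have equal $dy/y$ integrals over them. Subtract from $\psi$ its chord through $p$ and $a$. By concavity, the difference is nonnegative on $(p,a)$ and nonpositive elsewhere. It follows that
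$$\int_{E_+}\psi\,\frac{dy}y\le\phi(a)-\phi(p).$$
If $\rho=1$, then $E_+$ is empty and we set $p=a=q$.

Comparing determinants gives $|c_t|\beta_t^2=q/\rho=pq/a\le q$. We have now shown
$$G\ge\phi(p)+\phi(q)-\phi(a),\qquad a-p+q\le\Lambda_\alpha\,pq/a.\tag{8}$$

*Step 3: the scalar inequality.* The constraint in (8) implies $a\le\Lambda_\alpha p$. It also implies $p^r+q^r\ge a^r$. To see this, scale to $a=1$ and suppose that $q<q_0=(1-p^r)^\alpha$. Then (3) with $s=p^r$ gives
$$\frac{1-p+q}{pq}>\frac{1-p+q_0}{pq_0}\ge\Lambda_\alpha,$$
contrary to (8).

If $a\le q/2$, then $G\ge\phi(q)-\phi(q/2)\gtrsim q^r\ge\min\{1,q\}$.

Otherwise $z=\min\{p,q\}\ge q/(2\Lambda_\alpha)$. The number $a'=(p^r+q^r)^{1/r}$ is at least $\max\{a,2z\}$. As $\phi$ increases and $\Omega$ decreases,
$$G\ge p^r\big(\Omega(p)-\Omega(a')\big)+q^r\big(\Omega(q)-\Omega(a')\big)\ge z^r\big(\Omega(z)-\Omega(2z)\big).$$
The right side is at least a constant times $\min\{z^{r+\nu},z^{r-\nu}\}\ge\min\{1,z\}$.

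In both cases $G\gtrsim\min\{1,q\}$, which proves (7). ∎

### C.5. Proof of Thm. B.3

We record a short description of the Gram matrix of the actions. The lifted vectors will be the actions themselves, viewed as random variables conditioned on this description.

*Step 1: the description.* Given the past, $\langle\theta_t,w_t\rangle$ is centered Gaussian with variance at most $\lambda^2/d$. Together with concentration of $\|w_t\|^2$, this shows that the event $\mathcal A=\{\max_t\|x_t\|^2\le\Lambda+\epsilon\}$ has probability $1-o(1)$.

On $\mathcal A$, the matrix $X=\sum_tx_tx_t^\top$ has trace $O(n)$. It therefore has $k=O(d^{9/10})$ eigenvalues above $d^{1/5}$. Round the coordinates of the corresponding unit eigenvectors to multiples of $d^{-3}$, and let $P$ project onto the orthogonal complement of the rounded vectors. Each of these eigenvectors $u$ has $\|Pu\|^2\le d^{-5}$, so
$$\|PXP\|_{\rm op}\le d^{1/5}+d^{-5}\operatorname{tr}X\le2d^{1/5}.$$
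The Gram matrix $G=(\langle Px_s,Px_t\rangle)_{s,t}$ has the same nonzero spectrum as $PXP$. Hence $\|G\|_F^2\lesssim d^{13/10}$.

Round its entries toward zero to multiples of $\tau=d^{-3/10}$. The resulting matrix $\hat G$ has $O(d^{19/10})$ nonzero entries. On $\mathcal A$, let $Z$ consist of $\hat G$ and the rounded eigenvectors. Off $\mathcal A$, let $Z$ be a separate symbol. Then $Z$ takes at most $e^N$ values, where $N\asymp d^{19/10}\log d$.

With probability $1-o(1)$, the event $\mathcal A$ holds and the observed value of $Z$ has probability at least $e^{-2N}$. Fix such a value, and let $Q$ be the conditional law of $(w_1,\dots,w_n)$ given it. Under $Q$, both $P$ and $\hat G$ are constant. Define
$$\tilde x_t=Px_t\in L^2(Q;\mathbb R^d).$$
These vectors satisfy $\|\tilde x_t\|^2\le\Lambda+\epsilon$.

*Step 2: heights.* Let $\nu_t$ be the conditional law of $w_t$ given $w_1,\dots,w_{t-1}$ under $Q$, and put $D_t=\mathrm{KL}(\nu_t\,\|\,\mathcal N(0,I/d))$. The chain rule gives $\sum_t\mathbb E_QD_t\le2N$. The set
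$$S=\{t:\mathbb E_QD_t\le\epsilon^2d\}$$
therefore omits only $O(d^{9/10}\log^3d)=o(d)$ indices.

Talagrand's (1996) inequality states that the quadratic Wasserstein distance from $\nu_t$ to $\mathcal N(0,I/d)$ is at most $\sqrt{2D_t/d}$. Under the Gaussian law, $\mathbb E\|P(w-\zeta)\|^2\ge1-k/d$ for every fixed $\zeta$. Hence
$$\big(\mathbb E_{w\sim\nu_t}\|P(w-\zeta)\|^2\big)^{1/2}\ge\sqrt{1-k/d}-\sqrt{2D_t/d}.$$
Subtracting a linear combination of earlier lifted vectors from $\tilde x_t$ gives $P(w_t-\zeta)$, where $\zeta$ depends only on the past. Average the last display over the past and apply Jensen's inequality. For $t\in S$, the height of $\tilde x_t$ is at least $\sqrt{1-k/d}-\sqrt2\,\epsilon\ge1-2\epsilon$.

*Step 3: comparison.* The lifted Gram matrix is $\tilde G=\mathbb E_QG$. Thus $\|\tilde G\|_F^2\lesssim d^{13/10}$, and $\tilde G$ differs entrywise from the observed $G$ by at most $2\tau$. With $\circ$ denoting the entrywise product,
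$$\|\tilde G\circ\tilde G-G\circ G\|_F^2\le4\tau^2\|\tilde G+G\|_F^2\lesssim d^{7/10}.$$
This difference has only $O(d^{19/20})$ eigenvalues above $d^{-1/8}$. Let $\mathcal V$ consist of the vectors supported on $S$ and orthogonal to the corresponding eigenvectors. It has codimension $o(d)$, and for $c\in\mathcal V$,
$$\|\tilde M(c)\|_F^2=c^\top(\tilde G\circ\tilde G)c\le\|PM(c)P\|_F^2+d^{-1/8}\|c\|^2\le\|M(c)\|_F^2+d^{-1/8}\|c\|^2 .$$
This completes the proof. ∎

## D. Limitations

The sharp rate is proved only for $n\le d^{1+1/(10\gamma)}$. For larger budgets up to $d^2/2000$, we have the weaker bound of Thm. 3.1. At $\lambda=1$, we determine the exponent but not the exact order. The lower bounds hold for every class containing $\mathcal Q$, whereas the upper bounds use the quadratic structure. The exploration level $\mu$ is fixed throughout, so the results do not apply to a learner that may shrink it arbitrarily. We report no experiments, and we have not optimized the constants.
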